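# Convergence and cycling of the BFGS method with a gradient-relaxed nonmonotone Armijo-type line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The line search of Ahookhosh, Amini and Bahrami adds a term $\gamma\|\nabla f(x_k)\|^2$ to a nonmonotone Armijo condition. Its theory requires $\gamma$ to be smaller than a descent constant that is not known in advance for BFGS directions. We ask which $\gamma$ are safe for BFGS on $\mu$-strongly convex functions with $L$-Lipschitz gradient, keeping the reference value at least as large as the current function value. If $\gamma<c\mu/L^2$, where $c$ depends only on the line search parameters, the method converges R-linearly from every starting point and positive definite initial matrix. However, no bound depending on $L$ alone is sufficient. For arbitrarily small $\gamma L$, the method, with a suitable initial matrix, cycles on a $C^\infty$ strongly convex function of three variables with condition number $O((\gamma L)^{-3})$. For the rule without memory, failure can occur from any prescribed initial matrix in dimension at least three; in that case we do not bound the condition number.

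**Keywords:** unconstrained optimization; nonmonotone line search; BFGS method; global convergence; cycling

**AMS Subject Classifications:** 90C53; 90C25; 65K05

## 1. Introduction

We study the problem

$$\min f(x),\quad x\in\mathbf R^n,$$

where $f$ is $\mu$-strongly convex and its gradient is $L$-Lipschitz. This class is denoted by $\mathcal F_n(\mu,L)$. We write $\kappa=L/\mu$, and $x^*$ and $f^*$ for the minimizer and the minimum. A line search method takes steps $x_{k+1}=x_k+\alpha_kd_k$. With $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, the Armijo rule requires $f_{k+1}\le f_k+\sigma\alpha_kg_k^Td_k$.

Nonmonotone rules replace $f_k$ by a reference value $D_k$. Grippo et al. [7] use a maximum of earlier function values, and Zhang and Hager [15] use an average. Ahookhosh, Amini and Bahrami [1] relax the slope as well. They accept a steplength $\alpha$ if

$$f(x_k+\alpha d_k)\le D_k+\sigma\alpha\big[g_k^Td_k+\gamma\|g_k\|^2\big].\tag{1}$$

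Their analysis assumes that

$$g_k^Td_k\le-c_1\|g_k\|^2,\qquad\|d_k\|\le c_2\|g_k\|,\qquad0<\gamma<c_1,\tag{2}$$

so the bracket in (1) is negative. For Newton directions one may take $c_1=1/L$. The same is true for BFGS in one variable, after the first step. The experiments in [1] use BFGS in several variables, where $c_1$ depends on the run, and hence on $\gamma$ itself. This raises a question: *how small must $\gamma$ be for BFGS with rule (1) to converge, and is a small multiple of $1/L$ enough?*

The known results that we are aware of do not decide this. The convergence theory of BFGS on convex functions, due to Powell [11] and Byrd and Nocedal [2], has nonmonotone [8] and quantitative [5,9,12] versions. These require a decrease relative to the current or the reference value, which (1) does not enforce. Grapiglia and Sachs [6] allow nonsummable relaxation terms, but assume direction bounds as in (2). The counterexamples for BFGS with standard line searches in [3,4,10] are nonconvex, and those of Xie [14] are nonsmooth.

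For the algorithm stated in Section 2, we prove the following. All constants depend only on the line search parameters.

- If $\gamma<c\mu/L^2$, every run converges R-linearly, without any assumption on the directions. Convergence is superlinear if the Hessian is Lipschitz near $x^*$.
- Whenever $0<\gamma L\le1$, there is a periodic run on a $C^\infty$ strongly convex function on $\mathbf R^3$ with $\kappa=O((\gamma L)^{-3})$. Thus, for large $\kappa$, the largest safe value of $\gamma L$ lies between multiples of $\kappa^{-1}$ and $\kappa^{-1/3}$.
- A convergent sequence of parameters $\gamma_k$ is safe for all strongly convex functions with $L$-Lipschitz gradient, and all initial data, exactly when its limit is zero.
- If $D_k=f_k$ and $n\ge3$, an eventually periodic run exists for every $\gamma,L>0$ and every prescribed initial matrix, including the identity.

Section 2 states the algorithm and a basic estimate. Convergence is proved in Section 3, and the cycle is constructed in Section 4. Section 5 draws the consequences for the choice of parameters and initial matrix. Section 6 concludes.

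## 2. Nonmonotone BFGS algorithm

Fix $\sigma\in(0,\frac12)$, $\rho\in(0,1)$ and $\bar\eta\in[0,1)$. We allow parameters $\gamma_k\ge0$ and $\eta_k\in[0,\bar\eta]$, and write

$$s_k=x_{k+1}-x_k,\quad y_k=g_{k+1}-g_k,\quad\delta_k=-g_k^Td_k,\quad b_k=y_k^Ts_k.$$

For quasi-Newton directions, the first trial step $-g_k^Td_k/d_k^TB_kd_k$ of [1, Algorithm 2.1] equals one.

**Algorithm 2.1**

(i) **Initialization.** Choose $x_0$ and a symmetric positive definite $B_0$. Set $D_0=f_0$ and $k=0$.

(ii) **Stopping criterion.** Stop if $g_k=0$.

(iii) **Direction and steplength.** Set $d_k=-B_k^{-1}g_k$. Let $\alpha_k$ be the largest number in $\{1,\rho,\rho^2,\dots\}$ satisfying (1) with $\gamma=\gamma_k$. Set $x_{k+1}=x_k+\alpha_kd_k$.

(iv) **Update.** Compute

$$B_{k+1}=B_k-\frac{g_kg_k^T}{\delta_k}+\frac{y_ky_k^T}{b_k},\tag{3}$$

$$D_{k+1}=f_{k+1}+\eta_k\max\{D_k-f_{k+1},0\}.\tag{4}$$

Increase $k$ by one and return to (ii).

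*Remark 1.* Formula (3) is the BFGS update, since $B_ks_k=-\alpha_kg_k$. Formula (4) differs from the one in [1] only by the positive part. The two agree under (2), and also when $\eta_k=0$. Without the positive part one could have $D_k<f_k$, and then all sufficiently short steps would be rejected.

We count finite termination as convergence, so only infinite runs need to be considered. Put

$$q_k=\|g_k\|^2/\delta_k,\qquad\hat q_k=\max\{1,q_k/L\},\qquad\bar\alpha=\liminf_{N\to\infty}(\alpha_0\cdots\alpha_{N-1})^{1/N}.$$

The next lemma is the trace and determinant argument of [2,11].

**LEMMA 2.1** *If $f\in\mathcal F_n(\mu,L)$, then Algorithm 2.1 is well defined, and*

$$\sum_{k<N}q_k\le\operatorname{tr}B_0+NL,\qquad\limsup_{N\to\infty}\Big(\prod_{k<N}\hat q_k\Big)^{1/N}\le2,\qquad\bar\alpha\ge\frac\rho{2\kappa}.$$

*Proof.* We have $b_k\ge\mu\|s_k\|^2$ and $\|y_k\|^2\le Lb_k$. Hence $B_k$ stays positive definite, and (3) gives

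$$\operatorname{tr}B_N+\sum_{k<N}q_k\le\operatorname{tr}B_0+NL.$$

This proves the first bound. The second follows from $\hat q_k\le1+q_k/L$ and the arithmetic–geometric mean inequality.

Let $r_k=\delta_k/\|d_k\|^2$, so that $r_k\le q_k$. Every $\alpha\le r_k/L$ gives $f(x_k+\alpha d_k)\le f_k-\alpha\delta_k/2$, and therefore satisfies (1). Thus the search terminates, with

$$\alpha_k\ge\min\{1,\rho r_k/L\}\ge\rho r_k/(L\hat q_k).$$

Finally, $\det B_{k+1}/\det B_k=b_k/s_k^TB_ks_k\ge\mu/r_k$, while the trace bound gives $\det B_N=O(N^n)$. So $\liminf(\prod_{k<N}r_k)^{1/N}\ge\mu$, and the third bound follows. ■

## 3. Global convergence and convergence rate

The bracket in (1) is positive only if $q_k>1/\gamma_k$. By Lemma 2.1, such iterations are rare when $\gamma_kL$ is small. This is why the relaxation enters the following estimate only to second order.

**LEMMA 3.1** *Let $f\in\mathcal F_n(\mu,L)$, and put $\beta=(1-\bar\eta)/2$, $a_k=\sigma L\gamma_k^2q_k$ and $\xi_k=\alpha_k/(\kappa\hat q_k)$. Then*

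$$f_N-f^*\le(f_0-f^*)\exp\sum_{k<N}(a_k-\beta\sigma\xi_k).$$

*Proof.* Let $h_k=f_k-f^*$ and $E_k=D_k-f^*\ge h_k$. We use

$$\gamma_k-\frac1{q_k}\le\frac{\gamma_k^2q_k}2-\frac1{2q_k},\qquad2\mu h_k\le\|g_k\|^2\le2Lh_k.$$

Together with (1), these give $h_{k+1}\le(1+a_k)E_k-\sigma\xi_kh_k$.

Set $V_k=E_k-\beta h_k$. By (4), $V_{k+1}$ is the value at $h_{k+1}$ of the function

$$h\mapsto(1-\beta)h+\eta_k\max\{E_k-h,0\},$$

whose slope is everywhere at least $\beta$. Since $\sigma\xi_k\le1$ and $V_k\le E_k$, we obtain

$$\begin{aligned}V_{k+1}&\le(1+a_k)(1-\beta)E_k-\beta\sigma\xi_kh_k\\&\le(1+a_k)V_k-\beta(E_k-h_k)-\beta\sigma\xi_kh_k\\&\le(1+a_k-\beta\sigma\xi_k)V_k.\end{aligned}$$

The claim follows from $V_0=(1-\beta)h_0$ and $V_N\ge(1-\beta)h_N$. ■

**THEOREM 3.2** *Let $f\in\mathcal F_n(\mu,L)$ and $\bar\gamma=\limsup\gamma_k<\infty$. For every $x_0$ and $B_0$,*

$$\limsup_{N\to\infty}\frac{\log(f_N-f^*)}N\le\sigma\Big[(\bar\gamma L)^2-\frac{(1-\bar\eta)\bar\alpha}{4\kappa}\Big].\tag{5}$$

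*In particular, $x_k\to x^*$ R-linearly if*

$$\bar\gamma<\sqrt{\frac{\rho(1-\bar\eta)}8}\;\frac\mu{L^2}.\tag{6}$$

*Proof.* By Lemma 2.1, the averages of $a_k$ have upper limit at most $\sigma(\bar\gamma L)^2$. By the same lemma and the arithmetic–geometric mean inequality, the averages of $\xi_k$ have lower limit at least $\bar\alpha/(2\kappa)$. Lemma 3.1 now gives (5). Under (6) its right side is negative, because $\bar\alpha\ge\rho/(2\kappa)$. Finally, $\mu\|x_k-x^*\|^2\le2(f_k-f^*)$. ■

**THEOREM 3.3** *If $f\in\mathcal F_n(\mu,L)$ has a Lipschitz Hessian near $x^*$ and (6) holds, then $\alpha_k=1$ for large $k$, and $x_k\to x^*$ Q-superlinearly.*

*Proof.* Let $G=\nabla^2f(x^*)$. R-linear convergence implies $\sum_k\|y_k-Gs_k\|/\|s_k\|<\infty$. For BFGS updates with $b_k>0$ and $G$ positive definite, this summability implies that $B_k$ and $B_k^{-1}$ are bounded and that $(B_k-G)s_k=o(\|s_k\|)$ [2, Theorem 3.2].

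Hence $d_k\to0$, and Taylor's theorem gives $f(x_k+d_k)=f_k-\delta_k/2+o(\delta_k)$. Since $\sigma<\frac12$, the unit step is eventually accepted. Then $g_{k+1}=y_k-B_ks_k=o(\|s_k\|)=o(\|g_k\|)$, which proves the assertion. ■

## 4. Cycling analysis

As in [3,10], we prescribe an orbit with a symmetry and then interpolate a function. The iterates travel around a convex polygon in an almost horizontal plane. The entry $(B_k)_{33}$ is very large, so the vertical gradient component $p_k$ hardly affects the steps. It does affect the rule (1). On a short part of the polygon $p_k$ is large, and this allows the function values to climb.

By (3), a large $p_k$ reduces $(B_k)_{33}$. The loss is restored by small oscillations of $p_k$ on a long part of the polygon, where the function values fall slowly. A similar balance of (3) along a comparison direction is used in [14] to prove convergence.

We begin with a strict, smooth version of the interpolation theorem of Taylor, Hendrickx and Glineur [13]. For triples $(x_k,g_k,f_k)$, put

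$$\Delta_{kl}=f_l-f_k-g_k^T(x_l-x_k).$$

**LEMMA 4.1** *Let $0\le\mu<L$. Suppose that finitely many triples satisfy*

$$\Delta_{kl}>\frac\mu2\|x_l-x_k\|^2+\frac{\|g_l-g_k-\mu(x_l-x_k)\|^2}{2(L-\mu)}\qquad(k\ne l).\tag{7}$$

*Then there is $f\in C^\infty$ with $\mu I\preceq\nabla^2f\preceq LI$, $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$.*

*Proof.* Subtracting $\mu\|x\|^2/2$ reduces the claim to $\mu=0$. Define

$$\Phi(z)=\max_k\Big\{f_k+g_k^T(z-x_k)+\frac{\|g_k\|^2}{2L}\Big\},\qquad\tilde f(x)=\min_z\Big\{\Phi(z)+\frac L2\|x-z\|^2\Big\}.$$

The Moreau envelope $\tilde f$ is convex with $L$-Lipschitz gradient. By (7), only the $l$th piece of $\Phi$ is active near $x_l-g_l/L$. For $x$ near $x_l$, the minimum is therefore attained at $z=x-g_l/L$, and $\tilde f(x)=f_l+g_l^T(x-x_l)$. Convolution with an even mollifier of small support gives $f$. ■

From now on $m$ is a sufficiently large integer. The letters $c,C$ denote positive constants depending only on $\sigma,\rho,\bar\eta$. We write $X\asymp Y$ for $cY\le X\le CY$, and $X\sim Y$ if $X/Y\to1$ as $m\to\infty$, uniformly in all indices. Put

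$$\theta=\frac{2\sigma}5<\frac15,\qquad\chi=1-2\theta>\frac35,\qquad\nu=\frac{1-\chi}{1+\chi}=\frac\theta{1-\theta}<\frac14,\qquad F=\frac{40}{\sqrt{1-\bar\eta}}.$$

Let $\alpha_*$ be the largest power of $\rho$ not exceeding $1/100$.

Edge $j$ of the polygon carries the iterations $k=3j,3j+1,3j+2$ and has a scale $\lambda_j$. A quarter of the polygon consists of the following six consecutive stages. The number $P$ will be fixed later.

| Stage | Number of edges | $\lambda_j$ | $p_k$ |
|---|---|---|---|
| I | $m^3$ | $1$ | $P$ if $3\mid k$, otherwise $0$ |
| II | $m$ | $m^{i/m}$ on its $i$th edge | $0$ |
| III | $m$ | $m$ | $Fmi/3$ at its $i$th iteration |
| IV | $500m$ | $Fm$ | $Fm^2$ |
| V | $m$ | $Fm$ | $Fm^2-Fmi/3$ at its $i$th iteration |
| VI | $m$ | $(Fm)^{1-i/m}$ on its $i$th edge | $0$ |

Number these edges $0,\dots,J-1$ and put $N=3J$. Extend the stages periodically to all integer indices, with $\lambda_{j+J}=\lambda_j$ and $p_{k+N}=-p_k$.

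The first edge of stage IV is called the *entry edge*. The ratio $F_j=\lambda_{j+1}/\lambda_j$ equals $F$ if $j+1$ is an entry edge, and $F_j\sim1$ otherwise. Set $\alpha_{3j}=\alpha_*$ on the edges of stage IV other than the entry edge. All other $\alpha_k$ equal one.

Let $e(\phi)=(\cos\phi,\sin\phi)^T$, and let $Q$ be the rotation through $\pi/2$. Define $\omega\asymp m^{-3}$ and angles $\phi_j$ by

$$(1+\chi)\omega\sum_{j=0}^{J-1}\lambda_j=\frac\pi2,\qquad\phi_0=0,\qquad\phi_{j+1}-\phi_j=\omega(\chi\lambda_j+\lambda_{j+1}).$$

Then $\phi_{j+J}=\phi_j+\pi/2$. Put

$$n_j=\frac{e(\phi_j)}{\lambda_j},\qquad\tilde u_j=\frac{n_{j-1}+\chi n_j}{1+\chi},\qquad w_j=\frac{n_{j+1}+\chi n_j}{1+\chi}.$$

Expanding the products shows that

$$\nu n_jn_j^T+w_jw_j^T=\nu n_{j+1}n_{j+1}^T+\tilde u_{j+1}\tilde u_{j+1}^T.\tag{8}$$

Write $u_j=\tilde u_j/\|\tilde u_j\|=e(\psi_j)$ with $\phi_{j-1}<\psi_j<\phi_j$. The sines of $\phi_j-\psi_j$ and $\psi_j-\phi_{j-1}$ are in the ratio $\lambda_j:\chi\lambda_{j-1}$, and both angles tend to zero. Hence

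$$\phi_j-\psi_j\sim\omega\lambda_j,\qquad\psi_{j+1}-\phi_j\sim\chi\omega\lambda_j.\tag{9}$$

The direction of edge $j$ is $v_j=e(\phi_j+\pi/2)/\sin(\phi_j-\psi_j)$. It satisfies

$$n_j^Tv_j=0,\quad u_i^Tv_j=\frac{\sin(\psi_i-\phi_j)}{\sin(\phi_j-\psi_j)},\quad u_j^Tv_j=-1,\quad u_{j+1}^Tv_j\sim\chi.\tag{10}$$

**LEMMA 4.2** *There are positive $N$-periodic sequences $\tau_k,\zeta_k$ with the following properties. With $j=\lfloor k/3\rfloor$ and $t_k=\alpha_k\tau_k/\zeta_k$, the planar gradients $\tau_ku_j$, steps $t_kv_j$ and matrices*

$$A_k=\nu n_jn_j^T+\zeta_ku_ju_j^T$$

*obey the BFGS recursion with steplengths $\alpha_k$. Moreover:*

(a) *On every edge, $t_k,\delta_k,b_k\asymp\lambda_j^2$, $\tau_{3j+2}=\theta$, $\tau_{3j+1}\ge\theta+c$ and $t_{3j+2}\le2\lambda_j^2$. In stage IV, $t_{3j+2}\sim(1-\theta)\lambda_j^2$.*

(b) *On a non-entry edge, $\tau_{3j}\sim1$, $\tau_{3j+1}<5\theta/3$, $t_{3j}\sim\alpha_{3j}\lambda_j^2$ and $t_{3j+1}\le t_{3j}/2$.*

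(c) *On an entry edge, $\frac12<\tau_{3j}<1$, $\tau_{3j+1}<(1+\frac1{2F})\theta$ and $t_{3j+1}\le t_{3j}\le4m^2$.*

*Proof.* Put $\beta_j=\lambda_jw_j^Tv_j$, and write $\lambda_jw_j=a_ju_{j+1}-\nu_ju_j$. Taking inner products with $v_j$ and $e(\phi_j)$ gives

$$\beta_j\sim\frac{1+\chi/F_j}{1+\chi},\qquad a_j\sim\frac{1+1/F_j}{1+\chi},\qquad\nu_j\sim\nu.$$

Set $\tau_{3j+2}=\theta$, $\tau_{3j+3}=\theta a_j/\nu_j$ and $\zeta_{3j}=\|\tilde u_j\|^2$. Then

$$\tau_{3j}\sim\frac{1+1/F_{j-1}}2,\qquad\lambda_j^2\zeta_{3j}\sim\Big(\frac{F_{j-1}+\chi}{1+\chi}\Big)^2.$$

Let $\tau_{3j+1}$ be the smallest root $\tau>\theta$ of

$$\Big(1-\frac\tau{\tau_{3j}}\Big)\Big(1-\frac\theta\tau\Big)=\frac{\alpha_{3j}\nu_j\beta_j}{\lambda_j^2\zeta_{3j}}.\tag{11}$$

The left side vanishes at $\theta$, and the right side is at least $c$. On a non-entry edge the right side is below $1/4$, while the left side exceeds $4/15$ at $5\theta/3$. On an entry edge the right side is below $F^{-2}$, while the left side is at least $1/(4F+2)$ at $(1+\frac1{2F})\theta$. So the root exists and obeys the stated bounds.

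For $k=3j,3j+1$, put $\zeta_{k+1}=\zeta_k(1-\tau_{k+1}/\tau_k)/\alpha_k$. Equation (11) then says that $\lambda_j^2\zeta_{3j+2}=\nu_j\beta_j$.

Since $A_kv_j=-\zeta_ku_j$, the BFGS direction is $(\tau_k/\zeta_k)v_j$, and the term subtracted in (3) is $\zeta_ku_ju_j^T$. For $k=3j,3j+1$, the term added is

$$\frac{\tau_k-\tau_{k+1}}{t_k}u_ju_j^T=\zeta_{k+1}u_ju_j^T.$$

For $k=3j+2$, the gradient difference is $(\theta\lambda_j/\nu_j)w_j$, so the term added is $w_jw_j^T$. By (8), the update gives $A_{k+1}$ in this case too.

The remaining estimates follow from

$$t_{3j+1}=\frac{\tau_{3j+1}\,t_{3j}}{\tau_{3j}-\tau_{3j+1}},\qquad t_{3j+2}=\frac{\theta\lambda_j^2}{\nu_j\beta_j},\qquad\delta_k=\frac{\tau_kt_k}{\alpha_k},$$

and from $b_k/t_k\asymp1$, which is a consequence of (10) and the bounds on $\tau_k$. ■

We now choose $P$. The net change that (3) assigns to the vertical diagonal entry is

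$$\mathcal J=\sum_{k=0}^{N-1}\Big[\frac{(p_{k+1}-p_k)^2}{b_k}-\frac{p_k^2}{\delta_k}\Big]=P^2\mathcal J_1-\mathcal J_2,$$

where

$$\mathcal J_1=\sum_{j=0}^{m^3-1}\Big(\frac1{b_{3j-1}}+\frac1{b_{3j}}-\frac1{\delta_{3j}}\Big).$$

In stage I we have $b_{3j}<\delta_{3j}$, so $\mathcal J_1\asymp m^3$. In $\mathcal J_2$, the terms $p_k^2/\delta_k$ have a sum of order $m^3$, and the difference terms contribute $O(m)$. Thus $\mathcal J_2\asymp m^3$. With $P=(\mathcal J_2/\mathcal J_1)^{1/2}$ we obtain

$$P\asymp1,\qquad\mathcal J=0,\qquad\partial\mathcal J/\partial P\ne0.\tag{12}$$

Define data in $\mathbf R^3$ by $x_0=0$, $f_0=0$ and

$$g_k=(\tau_ku_j,\,p_k),\qquad x_{k+1}-x_k=\alpha_kd_k=(t_kv_j,\,0),\qquad f_{k+1}=f_k+t_k\ell_k.$$

The slopes are $\ell_{3j+1}=-(\tau_{3j+1}+\theta)/2$ and

$$\ell_{3j}=\begin{cases}-2.55\,\theta&\text{outside stage IV},\\-(1+1/F)\theta&\text{on an entry edge},\\-(2+(1-\rho)/3)\theta&\text{on the other edges of stage IV}.\end{cases}$$

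Outside stage IV, put $\ell_{3j+2}=-\theta/2$. Let $500m\Gamma$ be the total decrease of $f_k$ on the edges $0\le j<J$ outside stage IV. In stage IV, choose $\ell_{3j+2}$ so that $f_{3j+3}-f_{3j}=\Gamma$.

Then $f_k$ has period $N$. Shifting $k$ by $N$ multiplies steps and gradients by $R=\operatorname{diag}(Q,-1)$. Since $I+R+R^2+R^3=0$, all the data have period $4N$.

By Lemma 4.2, the decrease on an edge outside stage IV lies between $2\theta\lambda_j^2$ and $5\theta\lambda_j^2$. The sum of $\lambda_j^2$ over these edges in a quarter lies between $F^2m^3$ and $3F^2m^3$. Therefore

$$0.004\,\theta F^2m^2\le\Gamma\le0.03\,\theta F^2m^2.\tag{13}$$

In stage IV, the first two steps of an edge together decrease $f_k$ by at most $0.04\,\theta\lambda_j^2$. Hence, in that stage,

$$0<t_{3j+2}\ell_{3j+2}\le0.07\,\theta\lambda_j^2,\qquad0<\ell_{3j+2}<\theta/10.\tag{14}$$

**LEMMA 4.3** *There is $\epsilon_0>0$, independent of $m$, such that the following hold whenever $|5m^2\gamma_k-1|\le\epsilon_0$ in stage IV. Elsewhere $\gamma_k\ge0$ is arbitrary.*

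(a) *For every $k$, $\;f_{k+1}<f_k+\sigma\alpha_k(\gamma_k\|g_k\|^2-\delta_k)$.*

(b) *If $\alpha_k=\alpha_*$ and $\alpha_*/\rho\le\alpha\le1$, then*

$$f_{k+1}+(\alpha-\alpha_*)g_{k+1}^Td_k>f_k+\sigma\alpha(\gamma_k\|g_k\|^2-\delta_k).$$

(c) *If $D_0=f_0$ and (4) holds with any $\eta_k\in[0,\bar\eta]$, then $D_k=f_k$ at every $k\ge0$ with $\alpha_k=\alpha_*$.*

*Proof.* Outside stage IV, and at the second step of every edge, we have $\ell_k<-\sigma\tau_k$. This gives (a) for every $\gamma_k\ge0$.

For the remaining steps, first take $\gamma_k=1/(5m^2)$, so that $\gamma_k\|g_k\|^2\sim\lambda_j^2/5$. There are three cases.

At the third step of an edge, $\delta_k\sim\theta(1-\theta)\lambda_j^2$, and $\theta(1-\theta)<0.16$. The permitted increase is thus at least $0.04\,\sigma\lambda_j^2=0.1\,\theta\lambda_j^2$, and (14) gives (a).

At the first step of an entry edge, $f_k$ decreases and $\delta_k\le4m^2\le\lambda_j^2/400$. So (a) holds.

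Finally, let $\alpha_k=\alpha_*$, and put $t=\alpha\tau_k/\zeta_k$. Then

$$\sigma\alpha(\gamma_k\|g_k\|^2-\delta_k)=(-2\theta+o(1))\,t.$$

The choice of $\ell_k$ gives (a). If $\alpha\ge\alpha_*/\rho$, then $t_k\le\rho t$, and the left side of (b) equals

$$f_k+t_k\ell_k-(t-t_k)\tau_{k+1}\ge f_k-\theta t\Big[\rho\Big(2+\frac{1-\rho}3\Big)+\frac53(1-\rho)\Big]=f_k-\theta t\Big[2-\frac{(1-\rho)^2}3\Big].$$

This proves (b). In all three cases the margin is at least $c\lambda_j^2$, so a small fixed relative change in $\gamma_k$ is allowed.

For (c), note that $D_k-f_k\le\max_lf_l-\min_lf_l\le Cm^3$. Each step of stages I–III decreases $f_k$ by at most $5\theta m^2$. By (4) and (13), at the start of an entry edge,

$$D_k-f_k\le C\bar\eta^{\,3m^3}m^3+\frac{5\bar\eta\theta m^2}{1-\bar\eta}\le\frac{5\theta m^2}{1-\bar\eta}\le\Gamma.$$

Suppose that $D_{3j}\le f_{3j}+\Gamma$ on an edge of stage IV. Its first two steps decrease $f_k$, so $D_{3j+2}\le D_{3j}\le f_{3j+3}$. Hence $D_{3j+3}=f_{3j+3}$. Induction along the stage proves (c). ■

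**LEMMA 4.4** *There are constants $c_0,L_0>0$, independent of $m$, such that the $4N$ triples $(x_k,g_k,f_k)$ satisfy (7) with $\mu=c_0m^{-6}$ and $L=L_0$.*

*Proof.* Fix $k$ on edge $i$, and let $l\not\equiv k\pmod{4N}$. Choose the representative of $l$ whose edge angle $\phi$ is within $\pi$ of $\psi_i$. For a step $r$ between $k$ and $l$, let $j$ denote its edge, and put $\Theta_r=|\phi_j-\psi_i|\le\pi$. Then

$$\Delta_{kl}=\sum_rt_rX_r,\qquad X_r=\begin{cases}\ell_r-\tau_ku_i^Tv_j,&k\le r<l,\\\tau_ku_i^Tv_j-\ell_r,&l\le r<k.\end{cases}$$

We claim that $X_r\ge c|u_i^Tv_j|$ whenever $\Theta_r\le\pi/2$. Recall that $\tau_k\ge\theta$.

*Case $j=i$.* Here $u_i^Tv_j=-1$, and $\tau$ decreases along the edge. The slopes satisfy $\ell_r\ge-\tau_r+c$. They also satisfy $\ell_r\le-\tau_{r+1}-c$ if $r+1$ lies on the same edge. These two inequalities cover $r\ge k$ and $r<k$, respectively.

*Case $j>i$.* By (9) and (10),

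$$-u_i^Tv_j\ge-u_{j-1}^Tv_j\sim1+(1+\chi)/F_{j-1}.$$

On a non-entry edge this is at least $2.6$, and $\ell_r\ge-2.55\,\theta$. On an entry edge it is at least $1+1.5/F$, and $\ell_r\ge-(1+1/F)\theta$.

*Case $j<i$.* Here $u_i^Tv_j\ge u_{j+1}^Tv_j\ge0.6$, and $\ell_r<\theta/10$. The claim is proved.

Give each step the weight $\lambda_j$ of its edge. Let $T$ be the total weight of the steps between $k$ and $l$. Let $T_r$ be the weight accumulated from $k$ up to and including step $r$. By (9) and the boundedness of $F_j$, we have $\Theta_r\ge c\,\omega T_r$. So the claim gives

$$t_rX_r\ge c\lambda_jT_r\qquad(\Theta_r\le\pi/2).$$

If this covers all the steps, then $\sum_r\lambda_jT_r\ge T^2/2$ yields $\Delta_{kl}\ge cT^2$.

Otherwise, the steps with $\Theta_r\le\pi/2$ form an initial segment of weight at least $c/\omega$, and they contribute at least $cm^6$. For the other steps, the sign in (10) gives $X_r\ge-|\ell_r|$, so together they contribute at least $-Cm^3$. Since $T\le Cm^3$, we again have $\Delta_{kl}\ge cT^2$.

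Each step changes $x$ by at most $C\lambda_j/\omega$ and, by (12), changes $g$ by at most $C\lambda_j$. Consequently

$$\Delta_{kl}\ge c\big(1+\omega^2\|x_l-x_k\|^2+\|g_l-g_k\|^2\big),$$

which implies the lemma. ■

So far, only the horizontal components follow the BFGS recursion. The next lemma corrects this.

**LEMMA 4.5** *For fixed $m$, there are arbitrarily small perturbations of $x_k$ and $g_k$, and positive definite matrices $B_k$, all of period $4N$, that satisfy $s_k=-\alpha_kB_k^{-1}g_k$ and (3).*

*Proof.* Treat $\pi_0=(\tau_{N-5},\tau_{N-4},\tau_{N-2},\tau_{N-1})$, the number $P$ and a vector $z\in\mathbf R^2$ as variables. The gradients $g_0,\dots,g_N$ are still given by $(\tau_ku_j,p_k)$, so $g_N=Rg_0$. With $e_3=(0,0,1)^T$, write

$$B_k=M_k+\varepsilon^{-1}e_3e_3^T,\qquad M_0=\begin{pmatrix}A_0&z\\z^T&0\end{pmatrix},\qquad S_\varepsilon=\operatorname{diag}(1,1,\varepsilon).$$

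The matrices $M_k$ obey (3), with $\delta_k=-g_k^Td_k$, $b_k=\alpha_ky_k^Td_k$ and

$$(S_\varepsilon M_k+e_3e_3^T)d_k=-S_\varepsilon g_k.$$

At $\varepsilon=0$ this system is nonsingular. The direction is then horizontal, and the upper left block of $M_k$ follows the planar recursion. Hence $\Psi=M_N-RM_0R^T$ is smooth in $(\varepsilon,\pi_0,P,z)$ near $\varepsilon=0$ and the original values of $\pi_0$ and $P$. At $\varepsilon=0$, its three blocks have the form

$$A_N(\pi_0)-QA_0Q^T,\qquad(I+Q)z+z'(\pi_0,P),\qquad\mathcal J(\pi_0,P).$$

The first and third vanish at the original values. Since $I+Q$ is invertible, the second vanishes for a suitable $z$. By (12), the derivative of $\Psi$ in $(\pi_0,P,z)$ is surjective there, provided that the derivative of $A_N(\pi_0)$ is surjective.

To check this, consider an edge $j\in\{J-2,J-1\}$. Write its initial matrix as

$$A=\bar n\bar n^T+u_ju_j^T/(u_j^TA^{-1}u_j),$$

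with $\bar n$ near $\sqrt\nu\,n_j$. As in Lemma 4.2, its three updates produce $\bar n\bar n^T+ww^T$, where $w=y/\sqrt{y^Ts}$ belongs to the third step.

Varying $\tau_{3j+2}$ turns $w$ at a nonzero rate. Varying $\tau_{3j+1}$ changes only the length of $w$. This rate is also nonzero, because the left side of (11) has derivative $\theta/\tau^2-1/\tau_{3j}>0$ for $\tau\le5\theta/3$. So these two variables control $w$ with invertible derivative.

Let $w$ be the vector produced by edge $J-2$, and let $a\ne0$ be orthogonal to $u_{J-1}$. The vector $\bar n$ of edge $J-1$ satisfies

$$\bar n(\bar n^Ta)=\nu n_{J-2}(n_{J-2}^Ta)+w(w^Ta).$$

The map $x\mapsto x(x^Ta)$ has invertible derivative where $x^Ta\ne0$, and neither $\bar n$ nor $w$ is parallel to $u_{J-1}$. Thus $w$ controls $\bar n$ with invertible derivative.

It follows that $\pi_0$ controls, with invertible derivative, the pair $(\bar n,w')$ belonging to the last edge. This pair is a basis of $\mathbf R^2$. Therefore $A_N=\bar n\bar n^T+w'w'^T$ has surjective derivative onto the symmetric matrices.

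The implicit function theorem now gives solutions of $\Psi=0$ for small $\varepsilon>0$, tending to the original data as $\varepsilon\to0$. For small $\varepsilon$, the matrix $B_0$ is positive definite and all $b_k$ are positive, so all $B_k$ are positive definite. Since $B_N=RB_0R^T$ and $g_N=Rg_0$, the run extends by the symmetry $R$. It closes after $4N$ steps because $I+R+R^2+R^3=0$. ■

**THEOREM 4.6** *There is $c=c(\sigma,\rho,\bar\eta)>0$ with the following property. If $\gamma,L>0$ and $\gamma L\le1$, then there are a $C^\infty$ function*

$$f\in\mathcal F_3\big(c(\gamma L)^3L,\;L\big),$$

*a point $x_0$ and a positive definite $B_0$ for which Algorithm 2.1 with $\gamma_k=\gamma$ generates a periodic sequence $(x_k,B_k)$ with nonzero gradients. The run is the same for all choices of $\eta_k\in[0,\bar\eta]$, and all its steplengths belong to $\{1,\alpha_*\}$.*

*Proof.* Keep the values $f_k$, and take the perturbation in Lemma 4.5 so small that the strict inequalities of Lemmas 4.3 and 4.4 persist. This is possible uniformly in the permitted $\gamma_k$ and $\alpha$, since only their extreme values need to be checked. Lemma 4.1 gives an interpolating function in $\mathcal F_3(c_0m^{-6},L_0)$.

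Since $D_k\ge f_k$, Lemma 4.3(a) shows that each prescribed step satisfies (1). Convexity gives

$$f(x_k+\alpha d_k)\ge f_{k+1}+(\alpha-\alpha_k)g_{k+1}^Td_k.$$

By Lemma 4.3(b) and (c), every longer trial step is therefore rejected. So the algorithm follows the cycle.

Replacing $(f,B_0,\gamma_k)$ by $(af,aB_0,\gamma_k/a)$ does not change the iterates. Take $m=\lceil C(\gamma L)^{-1/2}\rceil$ with $C$ large, and $a=1/(5m^2\gamma)$. The parameter $1/(5m^2)$ becomes $\gamma$. Moreover, $aL_0\le L$ and $ac_0m^{-6}\ge c(\gamma L)^3L$. ■

*Remark 2.* If no bound on $\mu$ is wanted, the proof applies to all $\gamma,L>0$ and all sufficiently large $m$. It produces the same run whenever $|\gamma_k/\gamma-1|\le\epsilon_0$ for $k\ge3m^3$. The run extends to $n>3$ by adding a quadratic in the other variables and using block diagonal matrices.

## 5. Choice of parameters and initial matrix

Call a sequence $\{\gamma_k\}$ *safe* for a class of functions if Algorithm 2.1 converges on every function of the class, for all $x_0$, $B_0$ and $\eta_k\in[0,\bar\eta]$. Let $\gamma^*(\mu,L)$ be the supremum of those $\gamma$ for which all constant sequences with value in $[0,\gamma]$ are safe for $\bigcup_n\mathcal F_n(\mu,L)$.

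**COROLLARY 5.1** (a) *There are $c,C>0$, depending only on $\sigma,\rho,\bar\eta$, such that for all sufficiently large $\kappa$,*

$$c\,\kappa^{-1}\le L\gamma^*(\mu,L)\le C\kappa^{-1/3}.$$

(b) *Fix $L>0$ and $n\ge3$. A convergent sequence $\{\gamma_k\}$ is safe for $\bigcup_{\mu>0}\mathcal F_n(\mu,L)$ if and only if its limit is zero.*

*Proof.* Part (a) follows from Theorems 3.2 and 4.6. In (b), a sequence with limit zero satisfies (6) for every $\mu$. If the limit is $\gamma>0$, apply Remark 2 with $m$ so large that $|\gamma_k/\gamma-1|\le\epsilon_0$ for $k\ge3m^3$. ■

The matrices along the cycle have a very large eigenvalue. We now show that, for the rule without memory, no choice of initial matrix prevents the failure.

**THEOREM 5.2** *Let $\eta_k=0$ and $\gamma_k=\gamma>0$ for all $k$. Let $n\ge3$, $L>0$ and a symmetric positive definite $B_0$ be given. Then there are a strongly convex $C^\infty$ function with $L$-Lipschitz gradient and a starting point for which the run of Algorithm 2.1 is eventually periodic and does not converge.*

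*Proof.* Put $L'=L/2$. By Remark 2, there are cycle data in $\mathbf R^n$ for the parameter $\gamma$ that satisfy (7) with constants $(0,L')$.

An *approach* is a finite, possibly empty, list of unit BFGS steps, with prescribed gradients and function values, that has three properties:

- it ends at the initial triple and matrix of the cycle;
- each of its steps satisfies $f_{k+1}<f_k-\sigma\delta_k$;
- its triples, together with those of the cycle, satisfy (7) with constants $(0,L')$.

Let $\mathcal U$ be the set of initial matrices of approaches, and let $\mathcal V$ be its closure in the positive definite cone. The proof has three parts.

(i) *If $B\in\mathcal V$, $w^TB^{-1}w=1$, $\|w\|^2<L'$ and $\zeta>1/(2-2\sigma)$, then $B+(\zeta-1)ww^T\in\mathcal V$.*

By continuity we may assume that $B\in\mathcal U$ and $\zeta\ne1$. Let $(x,g,B)$ be the initial state of an approach, and give it index $0$. Put $a=\zeta/(\zeta-1)$, so that $a(a-1)>0$. For large $S$, define

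$$\begin{aligned}x_{-1}&=x+SB^{-1}w,&g_{-1}&=g+Sw,&f_{-1}&=S^2/2,\\x_{-2}&=x+aSB^{-1}w,&g_{-2}&=g_{-1}+B_{-1}(x_{-2}-x_{-1}),&f_{-2}&=a^2S^2/2.\end{aligned}$$

The matrices are defined backwards from $B$, for $k=-1,-2$, by

$$B_k=B_{k+1}-\frac{y_ky_k^T}{b_k}+\frac{g_kg_k^T}{\delta_k},\qquad\delta_k=-g_k^Ts_k.$$

Here $y_k=B_{k+1}s_k$. As $S\to\infty$, we have $\delta_{-1}/S^2\to1$ and $\delta_{-2}/S^2\to a(a-1)$. So $B_k$ is the BFGS update of $B_{k+1}$ with the pair $(s_k,-g_k)$. It is therefore positive definite and satisfies $B_ks_k=-g_k$, and (3) holds. Moreover, $B_{-1}\to B$ and $B_{-2}\to B+(\zeta-1)ww^T$.

Divide all points and gradients by $S$, and all values by $S^2$. The triples then tend to $(tB^{-1}w,tw,t^2/2)$, with $t=a$ and $t=1$ for the new triples and $t=0$ for the old ones. Since $\|w\|^2<L'$, inequality (7) is strict between distinct limits. The two Armijo inequalities become $\sigma<\frac12$ and $\sigma<1-1/(2\zeta)$, and both hold. So the extended list is an approach for large $S$.

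(ii) *The set $\mathcal V$ contains every positive definite matrix.*

The set $\mathcal O=\{B\succ0:\lambda_{\min}(B)<L'\}$ is open and connected. It contains the matrices of the cycle, since $B_{k+1}s_k=y_k$ and (7) gives $b_k<L'\|s_k\|^2$.

Let $B\in\mathcal V\cap\mathcal O$. The cone $\{w:\|w\|^2<L'w^TB^{-1}w\}$ is nonempty and open. It thus contains vectors $w_i$ for which the matrices $w_iw_i^T$ form a basis of the symmetric matrices. Since $1/(2-2\sigma)<1$, repeated use of (i), with each $w_i$ rescaled, gives $B+\sum_it_iw_iw_i^T\in\mathcal V$ for all small real $t_i$. So $\mathcal V\cap\mathcal O$ is nonempty, open and closed in $\mathcal O$. Hence $\mathcal O\subset\mathcal V$.

Every other positive definite matrix is obtained from a matrix in $\mathcal O$ by increasing one eigenvalue that is smaller than $L'$. This is again an instance of (i).

(iii) Choose $B'\in\mathcal U$ close to $B_0$. The triples of its approach and of the cycle satisfy (7) also for some small $\mu>0$. Let $f$ be the interpolant from Lemma 4.1. Put $W=(B')^{-1/2}B_0^{1/2}$, which is close to $I$ and satisfies $W^TB'W=B_0$.

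By the affine invariance of BFGS, the run on $x\mapsto f(Wx)$ from $B_0$ corresponds to the run on $f$ from $B'$ with parameters

$$\gamma_k=\gamma\|W^Tg_k\|^2/\|g_k\|^2.$$

If $B'$ is close enough to $B_0$, then $|\gamma_k/\gamma-1|\le\epsilon_0$ and $\|W\|^2L'\le L$. The run then follows the approach and, by Remark 2, the cycle. ■

## 6. Conclusions

For BFGS directions, the safe size of the gradient term in rule (1) depends on the conditioning of the problem, and not only on its smoothness. A sufficiently small multiple of $\mu/L^2$ is safe in every dimension, whereas no fixed positive multiple of $1/L$ is safe in dimension three or more. When $\mu$ and $L$ are unknown, it is enough to let $\gamma_k$ tend to zero, however slowly.

We have not determined the exact order of $L\gamma^*$, which lies between $\kappa^{-1}$ and $\kappa^{-1/3}$. By (5), any cycle with steplengths bounded below by a constant needs $\kappa\ge c(\gamma L)^{-2}$, compared with $O((\gamma L)^{-3})$ in our example. We also leave open the case $n=2$ and the extension of Theorem 5.2 to $\eta_k>0$.
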